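# Historical Data versus Simulation in Multistage Stochastic Linear Programming: Performance Guarantees and a Cryptographic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel schemes solve Markovian multistage stochastic linear programs from historical trajectories with a sample size that is polynomial in the horizon but exponential in the dimension of the Markov state. We ask whether a correct parametric model of the cost-to-go functions yields a scheme that is polynomial in both. We study the most favorable case, in which the true expected cost-to-go functions are bilinear in the decision and the Markov state. Here polynomially many trajectories determine a near-optimal policy, and a simulator allows one to be computed in polynomial time. From trajectories alone, polynomial time suffices if either the horizon or the dimension is fixed. When both grow, we prove that finding a good first-stage decision from trajectories is hard on average if and only if one-way functions exist. The hard programs have deterministic constraints, bounded costs, and data that are independent beyond two stages. Their polytopes are given by separation routines, and they are explicit if learning parity with noise is hard. We also prove an unconditional exponential lower bound in the oracle model.

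**Keywords** multistage stochastic linear program · data-driven optimization · Markov dependence · computational complexity · one-way functions

## 1 Introduction

In multistage stochastic linear programming (MSLP), a decision maker solves a linear program in each of $T$ stages while an exogenous random process unfolds. Classical methods, including stochastic dual dynamic programming (SDDP) [18], assume that the process is known or can be simulated. In applications, one often has only $N$ historical trajectories.

Park, Jia and Hanasusanto [17] treat this setting for a $p$-dimensional Markov process. They recombine the trajectories with kernel weights and obtain a first-stage suboptimality bound of order $T^{3/2}N^{-2/(p+4)}$, up to logarithms. Park and Hanasusanto [16] obtain the sample complexity $\widetilde O(T^{p+3}\varepsilon^{-p-2})$ for time-homogeneous chains. In both works the weights are nonnegative, so errors add across stages. The price is an exponential dependence on $p$, for which [17] suggests dimensionality reduction. One can instead regress the cost-to-go on a few features [23]. Each regression is then polynomial in $p$, but the error bound can multiply from stage to stage.

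Can one scheme be polynomial in both $T$ and $p$? We examine this question when the true expected cost-to-go function is exactly $x^\top\Theta_t\xi$ for an unknown matrix $\Theta_t$. There is no approximation error and no need to explore, and every policy can be backtested on every trajectory. We show that the answer is negative if one-way functions exist. The same then holds for every larger model class.

Earlier negative results have different sources. The complexity results for stochastic programs in [6,10,20] concern known distributions or conditional sampling, whereas conditional sampling makes our class easy. The closest work is by Kane et al. [14], who prove NP-hardness of reinforcement learning with linear optimal value functions. Their instances are combinatorial search problems with deterministic transitions, and a simulator does not help. We borrow their use of a value function that is polynomial in the distance to a hidden string. From them and from Weisz et al. [24] we also borrow a terminal signal that is too rare to be observed.

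Golowich et al. [8] and Rohatgi and Foster [19] give cryptographic and oracle separations for problems that require exploration, and [19] compares episodic access with resets. For exogenous inputs, Sinclair et al. [22] exploit the replay of trajectories, and Liang et al. [15] analyze linear approximation with finitely many exogenous states. Table 1 places our results next to the kernel bounds.

**Table 1** Guarantees for data-driven MSLP. Our rows assume bilinear cost-to-go functions, and $L$ is the input size defined in Section 2.2.

| Result | Access | Samples | Time |
|---|---|---|---|
| [17] | trajectories | $\widetilde O((T^{3/2}/\varepsilon)^{(p+4)/2})$ | – |
| [16] | trajectories | $\widetilde O(T^{p+3}\varepsilon^{-p-2})$ | – |
| Theorem 2(a) | trajectories | $L^{O(1)}$ | unrestricted |
| Theorem 2(b) | simulator | $L^{O(1)}$ | $L^{O(1)}$ |
| Theorem 2(c) | trajectories | $L^{O(p)}$ | $L^{O(p)}$ |
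| Theorem 2(d) | trajectories | $L^{O(T)}$ | $L^{O(T)}$ |
| Theorem 1 | trajectories | as many as time permits | not $L^{O(1)}$ if one-way functions exist |

Our contributions are the following.

1. We show that any one-way function yields bilinear MSLP problems that cannot be solved from trajectories in polynomial time, even to constant accuracy. A random function in place of the cryptographic one gives an unconditional oracle lower bound.
2. We show that all bilinear problems have polynomial sample complexity and are solvable in polynomial time with a simulator. Historical data are thus computationally weaker than simulation, even for convex problems with exogenous noise.
3. We prove the converse: without one-way functions, no efficiently generated family of bilinear problems is hard. Our hardness assumption is therefore the weakest possible.

**Notation and terminology.** We write $[n]=\{1,\dots,n\}$. The symbol $\oplus$ denotes addition modulo 2, and $\mathbb 1[\cdot]$ is the 0–1 indicator. Algorithms may be randomized. A sequence is *negligible* if it is $n^{-\omega(1)}$. A polynomial-time function is *one-way* if every polynomial-time algorithm, given the image of a uniform input, finds a preimage with negligible probability.

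## 2 Problem Statement

For $t\in[T]$, consider the dynamic program

$$
Q_t(x,\xi_t)=\min_{x'\in\mathcal X_t(x,\xi_t)}c_t^\top x'+\mathcal Q_{t+1}(x',\xi_t),\qquad
\mathcal Q_{t+1}(x',\xi_t)=\mathbb E[Q_{t+1}(x',\xi_{t+1})\mid\xi_t],
\tag{2.1}
$$

where $\mathcal Q_{T+1}\equiv0$ and $\mathcal X_t(x,\xi_t)=\{x'\in X_t:A_tx'+B_tx=b_t\}$. Each $X_t\subseteq[0,1]^d$ is a known rational polytope, and $X_0=\{x_0\}$. The data $(c_t,b_t,A_t,B_t)$ are known linear functions of $\xi_t$, whose support is $\Xi_t\subseteq[0,1]^p$. The first coordinates of all decisions and all states equal 1, so affine functions are linear.

A first-stage decision is *$\varepsilon$-optimal* if it solves (2.1) for $t=1$ to within $\varepsilon$. A feasible policy is $\varepsilon$-optimal if its expected cost is within $\varepsilon$ of the optimum. Its first decision is then $\varepsilon$-optimal too.

### 2.1 Assumptions

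Let $C\ge1$ be a known constant.

**(A1) Unknown Markov Process.** The state $\xi_1$ is deterministic, and $\xi_1,\dots,\xi_T$ is a Markov chain with unknown law.

**(A2) Relatively Complete Recourse and Bounded Costs.** For all $x\in X_{t-1}$ and $\xi_t\in\Xi_t$, the set $\mathcal X_t(x,\xi_t)$ is nonempty, and $|c_t^\top x'|\le C$ for all $x'\in X_t$.

**(A3) Bilinear Cost-to-go.** There are unknown matrices $\Theta_t^\star\in\mathcal M=[-C,C]^{d\times p}$ such that $\mathcal Q_{t+1}(x,\xi)=x^\top\Theta_t^\star\xi$ on $X_t\times\Xi_t$. We take $\Theta_T^\star=0$.

### 2.2 Computational Model

The *description* of a program consists of its known ingredients. A program is *explicit* if each $X_t$ is given by a list of linear inequalities, possibly with auxiliary variables. Otherwise $X_t$ is given by a polynomial-time separation routine and a bound on the encoding length of its inequalities. In both cases, linear optimization over the stage constraints takes polynomial time [9].

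Let $L\ge2$ bound $d,p,T,C,1/\varepsilon$ and the encoding lengths of the description and of a state. A *data-driven algorithm* receives the description and independent trajectories. A *simulator* additionally returns fresh draws of $\xi_{t+1}$ given any previously seen $\xi_t$.

A *generator* is a polynomial-time algorithm that, on input $1^n$, outputs a description and a secret circuit sampling the transitions. The resulting program must satisfy (A1)–(A3) with $d,p,T,C\le n^{O(1)}$. The generator is *hard* if every polynomial-time data-driven algorithm finds a $1/5$-optimal first-stage decision with probability at most $2/3$ for all large $n$. This probability includes the draw of the program.

A polynomial-time function $f:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ is a *mask* if no polynomial-time test distinguishes independent samples

$$
(a,\ f(s,a)\oplus e),\qquad a\ \text{uniform},\quad e\sim\mathrm{Bernoulli}(1/4),
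\tag{2.2}
$$

from uniform samples with non-negligible advantage. Here the key $s$ is uniform and shared by all samples. One-way functions yield pseudorandom functions [7,11], and these are masks. The *learning parity with noise* (LPN) assumption [2], in its decisional form, says that $f(s,a)=s_1a_1\oplus\dots\oplus s_na_n$ is a mask.

### 2.3 Main Results

**Theorem 1 (Complexity of Data-Driven MSLP)** *A hard generator exists if and only if one-way functions exist. If they exist, there is a generator with the following properties.*

1. *Every polynomial-time data-driven algorithm finds a $1/5$-optimal first-stage decision with probability at most $1/2$ plus a negligible term.*
2. *The constraints are deterministic, $C=3$, and $(\xi_1,\dots,\xi_t)$ is independent of $(\xi_{t+3},\dots,\xi_T)$ for every $t$.*

*Under the LPN assumption, the programs can also be taken to be explicit.*

The next theorem locates the obstacle and is needed for the "only if" direction.

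**Theorem 2 (Out-of-Sample Performance Guarantees)** *Under (A1)–(A3), an $\varepsilon$-optimal policy can be found with probability at least $0.99$ in each of the following ways:*

*(a) from $L^{O(1)}$ trajectories, by a deterministic rule that also estimates $\mathcal Q_2(\cdot,\xi_1)$ to within $\varepsilon$ uniformly on $X_1$;*

*(b) from a simulator, in time $L^{O(1)}$;*

*(c) from trajectories, in time $L^{O(p)}$;*

*(d) from trajectories, in time $(2d)^{O(T)}L^{O(1)}$.*

## 3 Performance Guarantees

For $\Theta\in\mathcal M$, define

$$
Q_t^\Theta(x,\xi)=\min_{x'\in\mathcal X_t(x,\xi)}c_t^\top x'+x'^\top\Theta\xi,\qquad
D_t^\Theta(\xi)=\max_{x\in X_t}x^\top(\Theta-\Theta_t^\star)\xi,
$$

and the seminorm $\|\Theta\|_t=\mathbb E\max_{x\in X_t}|x^\top\Theta\xi_t|$. Both $|Q_t^\Theta|$ and $|D_t^\Theta|$ are at most $M=2Cdp$. Comparing minimizers gives

$$
Q_t^\Theta(x,\xi)-Q_t(x,\xi)\le D_t^\Theta(\xi),\qquad
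|Q_t^\Theta(x,\xi)-Q_t(x,\xi)|\le\max_{x'\in X_t}|x'^\top(\Theta-\Theta_t^\star)\xi|.
\tag{3.1}
$$

All candidate sequences $(\Theta_t)$ below have $\Theta_T=0$. Their *greedy policy* selects a minimizer in $Q_t^{\Theta_t}$ at each stage.

In polynomial time one can compute a set $V_t\subseteq X_t$ of at most $d$ points such that every $x\in X_t$ is a linear combination of them with coefficients in $[-2,2]$. This is the approximate barycentric spanner of [1], applied in the span of $X_t$. Thus every linear function $g$ satisfies

$$
\max_{x\in X_t}|g(x)|\le2\sum_{v\in V_t}|g(v)|.
\tag{3.2}
$$

Let $\bar x_t$ be the average of the points of $V_t$.

**Lemma 1** *(i) The suboptimality of the greedy policy is at most $\sum_t\mathbb E[\mathrm{osc}_t(\xi_t)]$, where $\mathrm{osc}_t(\xi)=\max_{x,x'\in X_t}(x-x')^\top(\Theta_t-\Theta_t^\star)\xi$.*

*(ii) Given $\xi_t$, the function $Q_{t+1}(\cdot,\xi_{t+1})$ is almost surely linear on $X_t$.*

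Lemma 1 and Theorem 2(d), which is a standard least squares argument, are proved in Appendix A.

### 3.1 Sample Complexity

We use pairwise comparisons, in the spirit of [5,25].

*Proof of Theorem 2(a)* Let $\delta=\varepsilon/(12T^2)$, and let $\mathcal G\subset\mathcal M$ be a grid of mesh $\delta/(dp)$ containing 0. For $\Theta,\Theta',\Theta''\in\mathcal G$, let $(x(\xi),\tau(\xi))\in X_t\times\{\pm1\}$ maximize $\tau x^\top(\Theta-\Theta'')\xi$, with a fixed rule for ties. Put

$$
\Gamma_t(\Theta,\Theta',\Theta'')=\mathbb E\Big[\tau(\xi_t)\Big(x(\xi_t)^\top\Theta\xi_t-Q_{t+1}^{\Theta'}(x(\xi_t),\xi_{t+1})\Big)\Big].
$$

By (A3) and (3.1),

$$
\Big|\Gamma_t(\Theta,\Theta',\Theta'')-\mathbb E\big[\tau(\xi_t)x(\xi_t)^\top(\Theta-\Theta_t^\star)\xi_t\big]\Big|\le\|\Theta'-\Theta_{t+1}^\star\|_{t+1}.
\tag{3.3}
$$

There are at most $T|\mathcal G|^3$ such statistics. By Hoeffding's inequality, $L^{O(1)}$ trajectories estimate all of them to within $\delta$ with probability $0.99$. Choose $\hat\Theta_t\in\mathcal G$ to minimize the largest empirical value of $\Gamma_t(\hat\Theta_t,\hat\Theta_{t+1},\Theta'')$ over $t<T$ and $\Theta''\in\mathcal G$.

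Let $\Theta_t^\circ$ be a grid point nearest to $\Theta_t^\star$, so that $\|\Theta_t^\circ-\Theta_t^\star\|_t\le\delta$. By (3.3), all true statistics of the sequence $\Theta^\circ$ are at most $2\delta$. Those of $\hat\Theta$ are therefore at most $4\delta$.

Write $\Delta_t=\|\hat\Theta_t-\Theta_t^\star\|_t$. Taking $\Theta''=\Theta_t^\circ$ in (3.3) gives

$$
4\delta\ge\|\hat\Theta_t-\Theta_t^\circ\|_t-\delta-\Delta_{t+1}\ge\Delta_t-2\delta-\Delta_{t+1}.
$$

Hence $\Delta_t\le6T\delta$. For $t=1$ this gives the uniform estimate, and Lemma 1(i) bounds the suboptimality by $2\sum_t\Delta_t\le\varepsilon$. ∎

### 3.2 A Linear Programming Scheme

Take $N$ trajectories, and call their states $\xi_t^i$ *roots*. For each $t<T$, take *successors* $\zeta_{t+1}^j$, $j\in[N']$, and weights $\kappa_t^{ij}\ge0$ with row sums 1 and column sums $N/N'$. We use two choices.

- With a simulator, each root receives $N$ fresh successors of weight $1/N$.
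- With trajectories only, let $\zeta_{t+1}^j=\xi_{t+1}^j$ and partition $[0,1]^p$ into cubes of side at most $h$. Root $i$ weights equally all $j$ for which $\xi_t^j$ lies in its cube.

We solve the following variant of the smoothed approximate linear program [3,4]:

$$
\begin{aligned}
\max_{\Theta_t\in\mathcal M}\quad&\sum_{t<T}\frac1N\sum_i\bar x_t^\top\Theta_t\xi_t^i\\
\text{s.t.}\quad&\frac1N\sum_i\max_{x\in X_t}\Big[x^\top\Theta_t\xi_t^i-\sum_j\kappa_t^{ij}Q_{t+1}^{\Theta_{t+1}}(x,\zeta_{t+1}^j)\Big]\le\delta\qquad\forall t<T.
\end{aligned}
\tag{3.4}
$$

Each inner maximum is a linear program in $x$ and the recourse decisions. Its feasible set does not depend on $\Theta$, and its objective is affine in $\Theta$. The feasible set of (3.4) is thus a polytope with a polynomial-time separation routine, and (3.4) is solvable in time polynomial in $L$ and $N$ [9].

*Proof of Theorem 2(b) and (c)* Let $\delta=\varepsilon/(10dT^2)$. Suppose that the following hold at all stages.

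- **(E1)** $\frac1N\sum_i\max_{x\in X_t}\big|x^\top\Theta_t^\star\xi_t^i-\sum_j\kappa_t^{ij}Q_{t+1}(x,\zeta_{t+1}^j)\big|\le\delta$.
- **(E2)** Uniformly in $\Theta\in\mathcal M$, the averages of $D_t^\Theta$ over the roots and over the successors, and the average of $\bar x_t^\top(\Theta-\Theta_t^\star)\xi$ over the roots, are within $\delta$ of their expectations.

By (E1), $\Theta^\star$ is feasible. Let $\Theta$ be optimal and write $D_t=D_t^{\Theta_t}$. In the constraint of (3.4), insert for each $i$ the point $x$ that attains $D_t(\xi_t^i)$. Then (E1), (3.1) and the column sums give

$$
\frac1N\sum_iD_t(\xi_t^i)\le2\delta+\frac1{N'}\sum_jD_{t+1}(\zeta_{t+1}^j).
$$

By (E2), $\mathbb ED_t\le\mathbb ED_{t+1}+4\delta$, so $\mathbb ED_t\le4T\delta$. Optimality and (E2) also give $\sum_t\mathbb E[\bar x_t^\top(\Theta_t-\Theta_t^\star)\xi_t]\ge-T\delta$.

The linear function $x\mapsto D_t(\xi)-x^\top(\Theta_t-\Theta_t^\star)\xi$ is nonnegative on $X_t$ and has maximum $\mathrm{osc}_t(\xi)$. By (3.2), this maximum is at most $2d$ times the value at $\bar x_t$. Lemma 1(i) now bounds the suboptimality by $2d(4T^2+T)\delta\le\varepsilon$.

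It remains to secure (E1) and (E2). A grid and Hoeffding's inequality bound each expected uniform deviation in (E2) by $O(M\sqrt{dp\log N/N})$. For simulated successors, apply this bound to each of the $N$ i.i.d. samples formed by taking one successor per root.

By Lemma 1(ii) and (3.2), the left side of (E1) has expectation at most $2dM/\sqrt N$ with a simulator. With cubes, let $n_1,n_2,\dots$ be the numbers of roots in the occupied cubes. Given the roots, the expectation is at most

$$
Mh+\sum_l\frac{n_l}N\,\frac{2dM}{\sqrt{n_l}}\le Mh+2dM\sqrt{\lceil1/h\rceil^p/N}.
$$

We can make each of these at most $4T$ expectations smaller than $\delta/(400T)$. This takes $N=L^{O(1)}$ in case (b), and $1/h=L^{O(1)}$ and $N=L^{O(p)}$ in case (c). Markov's inequality completes the proof. ∎

## 4 Hard Programs

The decision in our construction is a guess of a hidden string, and changing the guess costs a distance. At an *audit*, the decision maker pays a charge based on an encrypted bit of the hidden string. She is refunded the charge that would be expected if her new guess were correct. Someone who knows the string moves to it and breaks even on the audit. The cost-to-go is therefore just the distance to the string, which is bilinear.

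Audits penalize staying at a wrong guess, and a strict triangle inequality penalizes partial moves. Future distances can thus be given slightly less weight without changing the optimal decision. After polynomially many stages the weights are exponentially small, and the final stage almost never needs to reveal the string. The main task is to make this reasoning valid for all fractional decisions of a linear program.

### 4.1 Decisions and Constraints

A *$\Lambda$-relaxation* of $F:\{0,1\}^m\to\{0,1\}$ is a polytope $P\subseteq[0,1]^{m+1}$ that contains every point $(F(z),z)$ and satisfies

$$
|w_0-F(z)|\le\Lambda\sum_{j\in[m]}|w_j-z_j|\qquad\forall w\in P,\ \forall z\in\{0,1\}^m.
\tag{4.1}
$$

**Lemma 2** *Every $F$ has a 2-relaxation with a polynomial-time separation routine that evaluates $F$ once. A formula with binary gates that uses each variable at most $\Lambda$ times has an explicit $\Lambda$-relaxation of size linear in $m$ and the formula size.*

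The proof is in Appendix B.

Fix a mask $f$ and $n\ge2$. For $\ell=0,\dots,n$, put

$$
m_\ell=(\ell+2)n,\qquad\alpha_\ell=2^{-\ell}/(4n^2).
$$

Our strings have coordinates $1,\dots,m_n$, grouped into $n+2$ blocks of length $n$, and a *check bit* with index 0. For $\ell\in[n]$, let $F_\ell:\{0,1\}^{m_\ell}\to\{0,1\}$ evaluate $f(s,a)$ with $a$ the second block and $s$ block $\ell+2$. Let $P_\ell$ be the $\Lambda$-relaxation of $F_\ell$ from Lemma 2. We have $\Lambda=2$ in general. For LPN we have $\Lambda=1$, and $P_\ell$ is explicit.

Set $R=24\Lambda^2m_n^2$ and $T=2nR+2$. Stages $2,\dots,T-1$ form $n$ *phases* of $R$ *rounds*. Each round consists of a *refresh stage* followed by an *audit stage*. Within phase $\ell$ we abbreviate $m=m_\ell$ and $k=m_{\ell-1}$.

A decision describes an incoming string $y$ and an outgoing string $w$ through local distributions, as in [21]. For each $(i,j)\in[m_n]^2$ it contains a probability distribution of the bits $y_0,y_i,y_j,w_0,w_i,w_j$. Any two of these distributions must agree on their common bits. A constant coordinate is added, so $d=O(n^4)$.

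A function of one such set of bits is called *local*, and $\langle\cdot\rangle$ denotes its expectation under the decision. We extend $\langle\cdot\rangle$ linearly to sums of local functions. This is well defined because multilinear expansions are unique and the distributions agree on each monomial. Nonnegative local functions have nonnegative expectation.

At every stage $t\ge2$, the linking equations require the $y$-marginals of $x_t$ to equal the $w$-marginals of $x_{t-1}$. The polytopes $X_1$ and $X_T$ have no further constraints. At a refresh stage of phase $\ell$, we add to $X_t$ the constraint

$$
(\langle w_j\rangle)_{j=0}^m\in P_\ell.
\tag{4.2}
$$

At an audit stage, with $u_i=y_i\oplus w_i$, we add instead

$$
(\langle u_iw_j\rangle)_{j=0}^m\in\langle u_i\rangle P_\ell\qquad\forall i\in[m],
\tag{4.3}
$$

$$
\langle u_0\mathbb 1[w_j=\nu]\rangle\le\Lambda\sum_{i\in[m]}\langle u_i\mathbb 1[w_j=\nu]\rangle\qquad\forall j\in\{0,\dots,m\},\ \nu\in\{0,1\}.
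\tag{4.4}
$$

Constraint (4.3) is linear: multiply the right-hand sides defining $P_\ell$ by $\langle u_i\rangle$. Thus $X_t$ is explicit if $P_\ell$ is. In general, $X_t$ has a separation routine that evaluates $f$ at most $m$ times.

For a string $z$, the *jump to $z$* is the decision that keeps the prescribed $y$-marginals and sets $w=z$ with certainty. In phase $\ell$, it is feasible whenever $z_0=F_\ell(z_1,\dots,z_m)$. Indeed, (4.2) and (4.3) hold because $(z_0,\dots,z_m)\in P_\ell$. Constraint (4.4) reduces to $\langle u_0\rangle\le\Lambda\sum_{i\in[m]}\langle u_i\rangle$, which follows from (4.1) and from (4.2) at the preceding stage. Every jump is feasible at stage $T$. Recourse is therefore relatively complete.

### 4.2 Data Process and Costs

The generator draws a uniform bit $\sigma$ and independent uniform keys $s^1,\dots,s^n\in\{0,1\}^n$. The hidden string at stage $t$ is

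$$
z^t=(\underbrace{\sigma,\dots,\sigma}_{n},\ a^t,\ s^1,\dots,s^n).
$$

In phase $\ell$, its check bit is $f(s^\ell,a^t)$. The block $a^t$ is observed. It equals 0 at stage 1, is redrawn uniformly at each refresh stage, and is unchanged otherwise.

Define

$$
\omega_{ij}(y,w)=\mathbb 1[(y_i,y_j)\ne(w_i,w_j)],\qquad\Omega_l=\sum_{i,j\in[l]}\omega_{ij}.
$$

The distance at stage 1 is $W_1=\alpha_0\Omega_{2n}$. In round $r\in[R]$ of phase $\ell$, it is

$$
W_t=\begin{cases}
\alpha_\ell\big[\Omega_m+(1-\frac{r-1}R)\Omega_k\big]&\text{at the refresh stage},\\[2pt]
\alpha_\ell\big[\Omega_m+(1-\frac rR)\Omega_k\big]&\text{at the audit stage}.
\end{cases}
$$

Stage 1 has zero cost. The other stages are as follows.

**Refresh stage.** Let $\chi^t$ equal $a^{t-1}\oplus a^t$ in the second block and zero elsewhere. The cost is $\langle W_{t-1}(y\oplus\chi^t,w)\rangle$.

**Audit stage.** Let $K$ be the power of two in $[2m_n,4m_n)$. For $J\in[K]$, put $\phi_J(y)=y_0\oplus y_J$ if $J\le k$, and $\phi_J(y)=y_0$ otherwise. The process reveals a fresh uniform index $J\in[K]$ and the *label*

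$$
\beta=\phi_J(z^t)\oplus e,
$$

where $e\sim\mathrm{Bernoulli}(1/4)$ is fresh. Define

$$
H(y,w)=\sum_{j\in[2k]}\mathbb 1[\phi_j(y)\ne\phi_j(w)],\qquad
\hat H(y)=K\,\mathbb 1[J\le2k]\Big(2\cdot\mathbb 1[\phi_J(y)\ne\beta]-\tfrac12\Big).
$$

Averaging over $e$ and then over $J$ gives

$$
\mathbb E[\hat H(y)\mid a^t]=H(y,z^t).
\tag{4.5}
$$

With $\eta=2k\alpha_\ell/R$, the cost is

$$
\big\langle W_{t-1}(y,w)+\eta\hat H(y)-\eta H(y,w)\big\rangle.
$$

**Stage $T$.** With probability $q=\alpha_nm_n^2=2^{-n}(n+2)^2/4$, the process reveals $z^{T-1}$ and the cost is $\langle\Omega_{m_n}(y,z^{T-1})\rangle/m_n^2$. Otherwise the string is not revealed and the cost is zero.

The *pair patterns* of a string $g$ are the indicators $\mathbb 1[g_i=\nu,g_j=\nu']$. The state $\xi_t$ consists of

- the constant 1 and the pair patterns of $a^t$;
- the pair patterns of $\chi^t$ or of the revealed string;
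- the indicator vector of $(J,\beta)$.

Entries that do not apply are zero. Then $p=O(n^4)$, and each cost vector is a known linear function of $\xi_t$. The description does not depend on $\sigma$ or the keys.

For fixed $\sigma$ and keys, the law of $\xi_{t+1}$ given the past depends only on $a^t$, so (A1) holds. Each draw of $a$ affects only three consecutive states, which gives the independence claimed in Theorem 1.

Finally, $0\le\langle W_t\rangle\le\max_\ell2\alpha_\ell m_\ell^2=9/4$. The two audit terms together have absolute value at most $\eta(3K/2+2k)\le\alpha_\ell\le1/4$. Hence (A2) holds with $C=3$.

### 4.3 Cost-to-go Functions

The next lemma shows that no fractional decision improves on the jump to the hidden string.

**Lemma 3 (Audit Inequality)** *Let $t$ be an audit stage and $z=z^t$. Every decision in $X_t$ satisfies*

$$
\big\langle W_{t-1}(y,w)-\eta H(y,w)+W_t(w,z)\big\rangle\ge\big\langle W_{t-1}(y,z)-\eta H(y,z)\big\rangle.
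\tag{4.6}
$$

*Proof* Put $v_j=w_j\oplus z_j$ and $S=\sum_{i,j\in[m]}\langle u_iv_j\rangle$. We show that the triangle inequality has slack at least $\alpha_\ell S$, and that the remaining terms use no more than this slack.

*Step 1: the slack.* Each $\omega_{ij}$ is a pseudometric with values in $\{0,1\}$. If $u_i=v_j=1$, then $\omega_{ij}(y,w)=\omega_{ij}(w,z)=1$. We therefore have the local inequality

$$
\omega_{ij}(y,w)+\omega_{ij}(w,z)-\omega_{ij}(y,z)\ge u_iv_j.
$$

Every pair in $[m]^2$ has weight at least $\alpha_\ell$ in $W_{t-1}$, so

$$
\langle W_{t-1}(y,w)+W_{t-1}(w,z)-W_{t-1}(y,z)\rangle\ge\alpha_\ell S.
\tag{4.7}
$$

*Step 2: the remaining terms.* Since $\omega_{ij}(w,z)\le v_i+v_j$,

$$
\langle W_{t-1}(w,z)-W_t(w,z)\rangle=\frac{\alpha_\ell}R\langle\Omega_k(w,z)\rangle\le\eta\sum_{i\in[k]}\langle v_i\rangle.
\tag{4.8}
$$

Write $H=\sum_{i\in[k]}H_i$, where

$$
H_i(y,w)=\mathbb 1[y_0\ne w_0]+\mathbb 1[y_0\oplus y_i\ne w_0\oplus w_i].
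$$

We claim the local inequality

$$
G_i:=v_i+H_i(y,w)-H_i(y,z)\le3(u_0+u_i)(v_0+v_i).
\tag{4.9}
$$

If $u_0=u_i=0$, then $G_i=v_i-v_0-(v_0\oplus v_i)\le0$. If $v_0=v_i=0$, then $G_i=0$. In all other cases $G_i\le3$, and the right side is at least 3.

*Step 3: the check bits.* For $i\in[m]$, we have

$$
\langle u_iv_0\rangle\le\Lambda\sum_{j\in[m]}\langle u_iv_j\rangle.
\tag{4.10}
$$

If $\langle u_i\rangle=0$, both sides vanish. Otherwise, (4.3) places the vector $(\langle u_iw_j\rangle/\langle u_i\rangle)_j$ in $P_\ell$. Its $j$-th coordinate is at distance $\langle u_iv_j\rangle/\langle u_i\rangle$ from $z_j$, so (4.1) gives (4.10).

Taking $\nu=1-z_j$ in (4.4) gives

$$
\langle u_0v_j\rangle\le\Lambda\sum_{i\in[m]}\langle u_iv_j\rangle\qquad\forall j\in\{0,\dots,m\}.
\tag{4.11}
$$

By (4.10) and (4.11), the terms $\langle u_iv_0\rangle$ and $\langle u_0v_i\rangle$ are at most $\Lambda S$, and $\langle u_0v_0\rangle\le\Lambda^2S$. Also $\langle u_iv_i\rangle\le S$. Thus (4.9) yields $\langle G_i\rangle\le12\Lambda^2S$.

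By (4.7) and (4.8), the left side of (4.6) minus the right side is at least

$$
\alpha_\ell S-\eta\sum_{i\in[k]}\langle G_i\rangle\ge\alpha_\ell S\Big(1-\frac{24\Lambda^2k^2}R\Big)\ge0.\qquad∎
$$

**Proposition 1** *For every $t<T$ and every $x\in X_t$,*

$$
\mathcal Q_{t+1}(x,\xi_t)=\langle W_t(w,z^t)\rangle,
\tag{4.12}
$$

*where the bracket refers to the decision $x$. In particular, (A3) holds with $C=3$.*

*Proof* For $t=T-1$, the claim follows from the terminal cost, since $W_{T-1}=\alpha_n\Omega_{m_n}$. Suppose that it holds for some $t\ge2$. Fix $x_{t-1}\in X_{t-1}$, which fixes the $y$-marginals at stage $t$.

Let $t$ be a refresh stage. Then $W_t-W_{t-1}$ equals $\alpha_\ell(\Omega_m-\Omega_k)$ in the first round of a phase, and zero in the other rounds. In both cases it is a nonnegative combination of the $\omega_{ij}$. The local triangle inequalities give

$$
\langle W_{t-1}(y\oplus\chi^t,w)+W_t(w,z^t)\rangle\ge\langle W_{t-1}(y\oplus\chi^t,z^t)\rangle=\langle W_{t-1}(y,z^{t-1})\rangle.
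$$

The jump to $z^t$ attains equality. This proves (4.12) for $t-1$.

Let $t$ be an audit stage, so that $z^t=z^{t-1}$. The jump to $z^t$ attains equality in Lemma 3, and hence

$$
Q_t(x_{t-1},\xi_t)=\big\langle W_{t-1}(y,z^{t-1})+\eta\hat H(y)-\eta H(y,z^{t-1})\big\rangle.
$$

By (4.5), the last two terms cancel in conditional expectation. This again proves (4.12) for $t-1$.

In (4.12), the coefficient of each decision variable has the form $\gamma(1-\mathbb 1[z_i^t=\nu,z_j^t=\nu'])$ with $0\le\gamma\le1$. For fixed $\sigma$ and keys, the indicator is either a constant or a pair pattern of $a^t$. The function is therefore bilinear in $(x,\xi_t)$, with coefficients in $[-1,1]$. ∎

### 4.4 Proof of Theorem 1

*One-way functions imply hardness.* Take a mask $f$. All probabilities in Section 4.2 are dyadic, so the construction is a generator. Its programs have property 2, and they are explicit for the LPN mask.

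By Proposition 1, the first-stage objective is $\alpha_0\langle\Omega_{2n}(w,z^1)\rangle$, with minimum zero. Since $\omega_{ij}(w,z)\ge w_i\oplus z_i$, this objective is at least

$$
\frac12\Big|\frac1n\sum_{i\in[n]}\langle w_i\rangle-\sigma\Big|.
$$

For a $1/5$-optimal decision, rounding the average therefore recovers $\sigma$. It suffices to show that no polynomial-time algorithm guesses $\sigma$ with non-negligible advantage.

Suppose that the algorithm reads at most $N$ trajectories. For $\ell=0,\dots,n$, let Experiment $\ell$ suppress all terminal revelations and replace the labels of phases $\ell+1,\dots,n$ by independent uniform bits. Let $\pi_\ell$ be the probability of guessing $\sigma$ in this experiment. The true success probability is at most $\pi_n+Nq$. Experiment 0 is independent of $\sigma$, so $\pi_0\le1/2$.

We build a test for (2.2). It draws $\ell\in[n]$ uniformly, draws $\sigma,s^1,\dots,s^{\ell-1}$, and generates trajectories as follows.

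- Phases before $\ell$ are generated exactly.
- Each round of phase $\ell$ uses a new challenge sample $(a,\beta')$. Its observed block is $a$. Its label is $\beta'\oplus z_J^t$ if $J\le m_{\ell-1}$, and $\beta'$ otherwise.
- Later phases have uniform labels, and there is no terminal revelation.

The test knows the required bit $z_J^t$, because the first $m_{\ell-1}$ coordinates involve only $\sigma$, $a$ and the earlier keys. It accepts if the algorithm returns $\sigma$.

Samples from (2.2) produce Experiment $\ell$, and uniform samples produce Experiment $\ell-1$. The advantage of the test is thus $|\pi_n-\pi_0|/n$, which must be negligible. Since $Nq$ is also negligible, property 1 follows.

*Hardness implies one-way functions.* We use posterior sampling, an idea that goes back to [12]. The theorem of Impagliazzo and Luby [13] gives the following statement. If one-way functions do not exist, then for every polynomial-time function $g$ of $1^n$ and $n^{O(1)}$ uniform bits $\rho$, there is a polynomial-time algorithm $I$ such that

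$$
(\rho,g(\rho))\quad\text{and}\quad(I(g(\rho)),g(\rho))
$$

are within $0.01$ in total variation for infinitely many $n$.

Fix any generator. Let $g(\rho)$ run the generator and output $1^n$, the description, and enough trajectories for Theorem 2(a) at accuracy $1/40$. Given these data, compute $\rho'=I(g(\rho))$. The bits $\rho'$ specify a transition circuit. Use that circuit as the simulator in Theorem 2(b), at accuracy $1/10$.

At a cost of $0.01$ in probability, we may assume that $\rho'$ is an exact conditional sample given $g(\rho)$. Then $(\rho',g(\rho))$ has the same law as $(\rho,g(\rho))$, and the two programs have the same description.

The estimate in Theorem 2(a) depends only on $g(\rho)$. With probability at least $0.98$, it is within $1/40$ of the first-stage cost-to-go functions of both programs. This estimate is used only in the analysis. The two first-stage objectives then differ by at most $1/20$ everywhere, so a $1/10$-optimal decision for $\rho'$ is $1/5$-optimal for $\rho$.

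The algorithm therefore succeeds with probability at least $0.96$ for infinitely many $n$, and the generator is not hard. ∎

For methods that treat the stage polytopes as black boxes, no assumption is needed.

**Corollary 1 (Unconditional Oracle Bound)** *Let $f$ be a uniformly random function, and let the polytopes be accessible only through their separation routines. Then $d,p=O(n^4)$ and $T=O(n^5)$. Any algorithm that uses at most $2^{n/3}$ trajectories and separation calls finds a $1/5$-optimal first-stage decision with probability at most $1/2+o(1)$, whatever its running time.*

*Proof* Sections 4.1–4.3 apply to every function $f$. Consider a test that receives $n_1$ samples and evaluates $f$ at $n_2$ points. Its views under (2.2) and under uniform samples can be coupled to agree unless two samples share the same $a$, or an evaluation uses the key $s$. Its advantage is therefore at most $(n_1^2+n_2)2^{-n}$. The test in the preceding proof has $n_1,n_2\le n^{O(1)}2^{n/3}$. Hence $|\pi_n-\pi_0|+Nq=o(1)$. ∎

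*Remark 1* Theorem 1 covers every polynomial-time use of the trajectories, including learned kernels, dimensionality reduction and distributionally robust regularization. It does not contradict [16,17], whose bounds are exponential in $p$ and assume densities. Our hard laws are discrete, and $d$ grows with $n$. Theorem 2(b) and (c) show that a large $d$ alone causes no difficulty under (A3).

## 5 Conclusion

For MSLP with bilinear cost-to-go functions, the exponential dependence on the horizon and the exponential dependence on the Markov dimension can each be removed. A simulator removes both. With historical trajectories, removing both is hard on average exactly when one-way functions exist, although polynomially many trajectories contain all the necessary information. Efficient data-driven schemes thus need structure beyond a correct model of the cost-to-go functions. Two questions remain open: whether arbitrary one-way functions yield explicit hard programs, and what the complexity is when the decision dimension is fixed.

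## A Proofs in Section 3

### A.1 Proof of Lemma 1

(i) By telescoping, the suboptimality of a feasible policy is

$$
\sum_t\mathbb E\big[c_t^\top x_t+\mathcal Q_{t+1}(x_t,\xi_t)-Q_t(x_{t-1},\xi_t)\big].
$$

Let $x_t'$ attain $Q_t(x_{t-1},\xi_t)$. If $x_t$ is greedy, the $t$-th integrand is at most $(x_t'-x_t)^\top(\Theta_t-\Theta_t^\star)\xi_t\le\mathrm{osc}_t(\xi_t)$.

(ii) By (A2) and (A3), $Q_{t+1}(\cdot,\xi_{t+1})$ is the finite value of a parametric linear program. It is therefore convex and continuous on $X_t$. For fixed $x,x'\in X_t$, its midpoint convexity gap is nonnegative. By (A3), this gap has conditional mean zero, so it vanishes almost surely. Applying this to a countable dense set of pairs shows that the function is almost surely affine. ∎

### A.2 Proof of Theorem 2(d)

Work backward from $\hat\Theta_T=0$. Choose $\hat\Theta_t\in\mathcal M$ to minimize, to within $\delta^2$, the convex quadratic function

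$$
\frac1N\sum_i\sum_{v\in V_t}\Big(v^\top\Theta\xi_t^i-Q_{t+1}^{\hat\Theta_{t+1}}(v,\xi_{t+1}^i)\Big)^2.
$$

Entries with $O(\log(L/\delta))$ bits suffice. The loss is bounded by $L^{O(1)}$ and is $L^{O(1)}$-Lipschitz in both matrices. With $N=(L/\delta)^{O(1)}$, it is therefore within $\delta^2$ of its expectation, uniformly in both matrices and in $t$, with probability $0.99$.

Consider the compact convex set $\{(v^\top\Theta\xi_t)_{v\in V_t}:\Theta\in\mathcal M\}$ in the Hilbert space of square-integrable random vectors. The fit has excess loss at most $3\delta^2$, so it lies within $2\delta$ of the projection of its target onto this set. By (A3), the true target $(Q_{t+1}(v,\xi_{t+1}))_v$ projects to the point given by $\Theta_t^\star$.

Put $E_t^2=\sum_{v\in V_t}\mathbb E[(v^\top(\hat\Theta_t-\Theta_t^\star)\xi_t)^2]$. Projections are nonexpansive, so (3.1), (3.2) and the Cauchy–Schwarz inequality give

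$$
E_t\le2\delta+2d\,E_{t+1},\qquad\|\hat\Theta_t-\Theta_t^\star\|_t\le2\sqrt d\,E_t.
$$

Thus $E_t\le2(2d)^T\delta$. By Lemma 1(i), the choice $\delta=\varepsilon/(8dT(2d)^T)$ suffices. ∎

## B Proof of Lemma 2

For binary $z$, inequality (4.1) is linear in $w$ on the unit cube. Let $P$ be the subset of the cube defined by all these inequalities with $\Lambda=2$. It contains every point $(F(z),z)$. A violated inequality has $\sum_{j\in[m]}|w_j-z_j|<1/2$, so $z$ must be the coordinatewise rounding of $w$. Separation therefore requires checking the cube and one further inequality.

For a formula, introduce one variable per gate, with $w_0$ for the output. Require the two inputs and the output of each gate to lie in the convex hull of its truth table. Fix $z$, and measure each variable by its distance from its value on input $z$. At each gate, the output distance is at most the sum of the input distances. This inequality is linear on the cube and holds at every row of the truth table, so it holds on the hull. Summing along the formula gives (4.1). ∎
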